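# Data envelope fitting without knot selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spline envelope of Daouia, Noh and Park is a smooth, monotone and concave frontier estimator, but its guarantees require a number of knots that depends on the unknown sharpness γ of the boundary. Data envelopment analysis (DEA) needs no such choice, but it does not profit from more than two derivatives. We combine the two advantages by taking the least-volume monotone concave envelope whose derivatives of orders 3, …, k obey one-sided bounds. With one input and zero bounds, this envelope is a spline of degree k − 1 that places its own knots.

We prove three results. First, for one input, γ = 1 and any frontier whose first k derivatives alternate in sign, the error is within a constant of the best local bias–noise trade-off at all interior points simultaneously, with a factor log n in the noise term. Second, for d inputs and every γ > 0, the estimator attains the minimax rate $n^{-k/(k\gamma+d)}$ at interior points where the frontier is $C^k$ and satisfies the constraints strictly. A data-driven choice of the bounds extends this to all frontiers with bounded continuous derivatives up to order k, positive gradient and negative definite Hessian. Third, at such points, with one input and a density behaving like a power near the boundary, the rescaled error converges to the unique solution of an infinite Poisson linear program. This gives confidence intervals when γ is known.

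*AMS 2000 subject classification:* 62G05, 62G20, 62P20

*Key words:* Boundary curve; Data envelopment analysis; Free-knot spline; Limit distribution; Multiple monotonicity; Oracle inequality.

## 1 Introduction

Estimators of a production frontier are of two kinds. The free disposal hull (FDH) and DEA take the lowest monotone, or monotone and concave, function above the data. They involve no smoothing parameter, and their distribution theory is well developed (Gijbels *et al.* (1999), Jeong and Park (2006)). They are not smooth, however. For a curved frontier with d inputs and a density jump at the boundary, their rates are $n^{-1/(d+1)}$ and $n^{-2/(d+2)}$, however many derivatives exist.

Smoothing methods are faster but need a bandwidth or a knot mesh. Hall, Park and Stern (1998) introduced the polynomial envelope of least area. Daouia, Noh and Park (2013), henceforth DNP, replaced polynomials by shape-constrained splines. For cubic splines and a strictly increasing, strictly concave frontier with four derivatives, they obtained the uniform rate $(n^{-1}\log n)^{3/(4\gamma+1)}$. Their number of knots depends on the sharpness γ. In practice they select knots by information criteria or put them at the DEA points, and their theory covers neither rule.

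The strongest results for smooth boundaries concern unconstrained local polynomials. Jirak, Meister and Reiß (2014) adapt to both smoothness and sharpness for one equispaced input, by estimating the error tail and applying Lepski's method. Selk, Tillier and Marigliano (2022) treat several inputs with a bandwidth depending on γ, and leave the analysis of a data-driven version open. Neither fit need be monotone or concave.

In this article we show that envelopment itself can do the smoothing. FDH constrains the first derivative and DEA the second, and we continue this sequence to any order k. The resulting estimator needs no mesh, no bandwidth and no estimate of γ. For it we prove:

- a finite-sample oracle inequality at every interior point, for one input, γ = 1 and every frontier with alternating derivative signs (Theorem 1);
- the minimax pointwise rate for every d and γ, where the frontier is smooth and the constraints are strict (Theorem 2);
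- a limit law at such points for d = 1 (Theorem 3).

The difficulty starts at k = 3. The theory of FDH and DEA rests on the fact that the minimum of two admissible envelopes is admissible, so that the fit lies below the truth. The same holds for the Hölder envelopes of Reiß and Selk (2017). For k ≥ 3 this fails. The fit may overshoot, and its value at one point depends on a global optimization.

Higher-order sign constraints were studied for least squares by Mammen (1991) and for densities by Balabdaoui and Wellner (2007). The limit theory of the latter for k ≥ 3 is conditional on a conjecture about spline interpolation. Our problem has one-sided errors and a linear criterion, and our proofs need no such conjecture.

Several ideas are borrowed. Localization by weights and the hole-filling iteration come from elliptic theory (Nitsche and Schatz (1974), Widman (1971)). Comparing two limit solutions by integration by parts follows Groeneboom, Jongbloed and Wellner (2001). The final uniqueness argument is in the spirit of Burton and Keane (1989). Poisson limits for linear programs of fixed dimension appear in Hall *et al.* (1998) and Knight (2001).

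Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples, Section 5 concludes, and the Appendix contains the proofs.

## 2 Higher-Order Envelopment

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\in\Omega=(0,1)^d$ and $e_i=\varphi(X_i)-Y_i\ge0$. The frontier φ is nonnegative, concave and nondecreasing in each input.

Fix an integer $k\ge3$ and write $D_l^j=(-1)^{j-1}\partial_l^j$. For $M\ge0$, let $\mathcal F_{k,M}$ be the set of nonnegative, nondecreasing, concave functions $s$ on Ω such that
$$D_l^js\ge-M,\qquad 3\le j\le k,\quad 1\le l\le d,\tag{1}$$
in the sense of distributions. The estimator $\hat\varphi_n$ is any measurably chosen solution of
$$\text{minimize }\int_\Omega s\quad\text{over }s\in\mathcal F_{k,M}\quad\text{subject to }s(X_i)\ge Y_i,\ \ i=1,\dots,n.\tag{2}$$
Without (1), the solution is the DEA frontier of the sample with the origin added. Throughout, derivatives of order $k-1$ are right derivatives.

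### 2.1 Splines with self-selected knots

For $d=1$ write $D=D_1^k$. Let $\mathcal K$ be the cone of bounded functions
$$s(x)=b_0-\sum_{j=1}^{k-1}b_j(1-x)^j-\int_{(0,1)}\frac{(t-x)_+^{k-1}}{(k-1)!}\,\nu(dt),\tag{3}$$
where $b_0\in\mathbb R$, $b_1,\dots,b_{k-1}\ge0$, and $\nu=Ds$ is a nonnegative measure. Taylor's formula at 1 shows that $\mathcal F_{k,0}=\{s\in\mathcal K:s(0)\ge0\}$. We treat the last condition as an extra observation $(X_0,Y_0)=(0,0)$.

**Proposition 1.** *Problem (2) always has a solution. If $d=1$ and $M=0$, every solution is a $C^{k-2}$ spline of degree at most $k-1$ with finitely many knots. The minimal area is then the maximum of $\sum_{i=0}^n\lambda_iY_i$ over probability vectors λ such that $\sum_i\lambda_i(1-X_i)^j\ge1/(j+1)$ for $1\le j<k$ and*
$$H_0(t):=\sum_i\lambda_i\frac{(t-X_i)_+^{k-1}}{(k-1)!}-\frac{t^k}{k!}\ge0,\qquad 0\le t\le1.\tag{4}$$
*The knots are zeros of $H_0$ for an optimal λ.*

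For $k=3$ this dual is a second-order cone program. Indeed, $H_0$ is cubic between consecutive inputs. A cubic is nonnegative on $[\alpha,\beta]$ exactly when it equals $(t-\alpha)q_1+(\beta-t)q_2$ with nonnegative quadratics $q_1,q_2$ (Karlin and Studden (1966)). Given the zeros of $H_0$, a linear program yields the fit.

### 2.2 Removing the sign assumptions

Standard technologies satisfy (1) with $M=0$; see Section 4. Any frontier with bounded derivatives up to order $k$ satisfies it for some $M$. Unlike a bandwidth, $M$ need not change with $n$, and it can be found from the data.

Let $V_n(M)$ be the minimum in (2), and let $V_n^{\rm DEA}$ be the minimum without (1). Put
$$\hat M=1+\min\big\{M\in\{0,1,\dots,n\}:V_n(M)\le V_n^{\rm DEA}+1/\log n\big\},\tag{5}$$
where the minimum of the empty set is $n$.

## 3 Some asymptotic results

We use the following conditions.

**(A1)** $\varphi\le B$, and for some $\gamma,c_0>0$ we have $\mathbb P(X_1\in A,\ e_1<t)\ge c_0|A|t^\gamma$ for all Borel sets $A\subset\Omega$ and $0<t\le B$.

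**(A2)** $\varphi\in\mathcal F_{k,M}$. On an open set $O\subset\Omega$, the function φ is $C^k$, has positive first partial derivatives and negative definite Hessian, and satisfies (1) strictly.

**(A3)** $d=1$ and $x^*\in O$. Near $(x^*,0)$, the pair $(X_1,e_1)$ has a density equal to $\gamma e^{\gamma-1}\{\mu+o(1)\}$ as $(x,e)\to(x^*,0)$, where $\mu>0$.

Condition (A1) follows from the density condition of DNP when their remainder is uniform in $x$. The case $\gamma=1$ covers a density jump at the frontier.

The first theorem requires no strictness and no smoothness beyond membership of the class. A *knot interval* is one of the intervals into which the knots of $\hat\varphi_n$ divide $[0,1]$.

**Theorem 1.** *Let $d=1$, $M=0$, $\varphi\in\mathcal F_{k,0}$ and $\nu=D\varphi$. Assume (A1) with $\gamma=1$, and put $\varepsilon_n=\log n/(c_0n)$ for $n\ge2$. There is a constant $C$, depending only on $k$, such that the following hold with probability at least $1-n^{-2}$.*

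*(a) Every knot interval $I$ satisfies $\int_I|\hat\varphi_n-\varphi|\le C\varepsilon_n$.*

*(b) For all $x\in(0,1)$ and $0\le j<k$,*
$$|\hat\varphi_n^{(j)}(x)-\varphi^{(j)}(x)|\le C\inf_{0<h\le\min(x,1-x)}h^{-j}\Big\{h^{k-1}\nu\big((x-h,x+h)\big)+\frac{\varepsilon_n}{h}\Big\}.$$

The two terms in braces are the usual bounds for the approximation error and the stochastic error of a local polynomial fit with bandwidth $h$. Thus one global optimization achieves the best such bound at every point. The Borel–Cantelli lemma and Lebesgue's differentiation theorem give the following consequence.

**Corollary 1.** *Under the conditions of Theorem 1, with probability one,*
$$\hat\varphi_n(x)-\varphi(x)=O\big((n^{-1}\log n)^{k/(k+1)}\big)\quad\text{for almost every }x.$$
*The error is $O(n^{-1}\log n)$, uniformly on compact subsets, in any open interval on which φ is a polynomial of degree less than $k$.*

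We next allow any number of inputs and any sharpness.

**Theorem 2.** *Assume (A1) and (A2), and let $K\subset O$ be compact. There are $c,C>0$ such that, for all $n$, $x^*\in K$, $0<r\le c$, $0\le j<k$ and $1\le l\le d$,*
$$\mathbb P\Big\{\sup_{|x-x^*|\le r}|\partial_l^j(\hat\varphi_n-\varphi)(x)|>Cr^{k-j}\Big\}\le C\exp(-cnr^{k\gamma+d}).\tag{6}$$
*Consequently, the first relation below holds at each $x^*\in O$, and the second holds with probability one:*
$$\begin{aligned}\partial_l^j(\hat\varphi_n-\varphi)(x^*)&=O_p\big(n^{-(k-j)/(k\gamma+d)}\big),\\ \sup_K|\partial_l^j(\hat\varphi_n-\varphi)|&=O\big((n^{-1}\log n)^{(k-j)/(k\gamma+d)}\big).\end{aligned}\tag{7}$$
*Inequality (6) also holds for any feasible function whose volume exceeds the minimum in (2) by at most $cr^{k+d}$.*

The constants depend on the distribution only through the constants in (A1) and, on a fixed neighborhood of $K$, the margins in (A2) and a bound on the $k$th derivatives. The last assertion means that (2) may be solved on any mesh fine enough to reach that accuracy. Further knots do no harm.

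**Remark 1.** The pointwise rate for φ is minimax. Start from a law $P_0$ satisfying (A1) and (A2), and set $p=h^{k\gamma+d}=1/(2n)$. Let
$$\varphi_1(x)=\varphi(x)+bh^k\chi((x-x^*)/h),$$
where χ is smooth, supported in the unit ball, and $0\le\chi\le\chi(0)=1$. For small fixed $b>0$ and large $n$, (A2) persists with half the margins.

Let $G$ be the law under which $X$ is uniform on the ball of radius $h$ about $x^*$ and, independently, $\varphi_1(X)-Y$ has distribution function $\{t/(2bh^k)\}^\gamma$ on $[0,2bh^k]$. Then $P_1=(1-p)P_0+pG$ has frontier $\varphi_1$. It satisfies (A1) with constants free of $n$: use $G$ for $t\le2bh^k$ and $P_0$ otherwise. The two sample laws are within $np=1/2$ in total variation. Hence every estimator errs at $x^*$ by at least $bh^k/2$, with probability at least $1/4$, under one of them.

To describe the limit law, let Π be a locally finite configuration in $\mathbb R\times[0,\infty)$. Call a continuous function $U$ an *envelope* of Π if $U(t)=o(|t|^k)$ as $|t|\to\infty$ and there is a continuous function $H$, called a *certificate*, such that:

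1. $U(t)\ge-e$ for all $(t,e)\in\Pi$, and $\nu:=1+DU$ is a nonnegative measure;
2. $H\ge0$, and $\lambda:=1+H^{(k)}$ is a nonnegative measure;
3. $H=0$ on the support of ν, and λ is carried by $\{t:(t,-U(t))\in\Pi\}$.

These are the optimality conditions for minimizing the area under $U$ subject to condition 1.

**Theorem 3.** *Assume (A1)–(A3). A Poisson process Π with intensity $\gamma e^{\gamma-1}\,dt\,de$ has almost surely exactly one envelope $\mathbb U$. The process $\mathbb U$ is stationary, and $\mathbb U(0)$ has no atoms. With $a=M+D\varphi(x^*)$ and $h_n=(n\mu a^\gamma)^{-1/(k\gamma+1)}$,*
$$\Big(\frac{(\hat\varphi_n-\varphi)(x^*+h_nt)}{ah_n^k}\Big)_t\ \xrightarrow{d}\ \mathbb U$$
*in $C^{k-2}$ on every compact interval. In particular,*
$$(n\mu)^{k/(k\gamma+1)}a^{-1/(k\gamma+1)}\{\hat\varphi_n(x^*)-\varphi(x^*)\}\xrightarrow{d}\mathbb U(0).$$

Because the limit has no atoms, the unknown μ and $a$ can be removed by studentizing.

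**Corollary 2.** *Assume (A1)–(A3), and compute $\hat\varphi^{[1]},\hat\varphi^{[2]}$ from two disjoint halves of the sample. Then*
$$\frac{\hat\varphi^{[1]}(x^*)+\hat\varphi^{[2]}(x^*)-2\varphi(x^*)}{|\hat\varphi^{[1]}(x^*)-\hat\varphi^{[2]}(x^*)|}\xrightarrow{d}\frac{Z_1+Z_2}{|Z_1-Z_2|},$$
*where $Z_1,Z_2$ are independent copies of $\mathbb U(0)$. The limit law is continuous and depends only on $k$ and γ.*

For known γ, its quantiles give asymptotically exact confidence intervals whose length has the minimax order. It remains to justify the rule (5).

**Proposition 2.** *Assume (A1), and suppose that $\varphi\in\mathcal F_{k,M}$ for some integer $M\ge0$. If $M_0$ is the least such integer, then with probability one $\hat M=M_0+1$ for all large $n$.*

With $M=M_0+1$, the inequalities (1) are automatically strict. We therefore obtain a statement with no higher-order sign assumption.

**Corollary 3.** *Assume (A1). Suppose that on Ω the frontier has bounded continuous derivatives up to order $k$, positive first partial derivatives and negative definite Hessian. Then the estimator (2) with $M=\hat M$ satisfies (7) with $O=\Omega$. Under (A3), it also satisfies Theorem 3 and Corollary 2, with $a=M_0+1+D\varphi(x^*)$.*

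For $d=1$ and $k=4$, these are essentially the conditions of Corollary 2 of DNP. On compact subsets of $(0,1)$, the exponent $3/(4\gamma+1)$ becomes $4/(4\gamma+1)$, and γ need no longer be known.

## 4 Examples

In the simulation design of DNP, $X$ is uniform and $Y=\varphi(X)V$, with $V$ independent of $X$ and Beta$(\beta,\beta)$. For their two concave frontiers, (A1) holds with $\gamma=\beta$. For $\varphi(x)=x$ and $\beta=1$, Corollary 1 gives the rate $n^{-1}\log n$. For $\varphi(x)=x^{1/2}$, conditions (A2) and (A3) hold with $M=0$ for every $k$, so the exact pointwise rate is $n^{-k/(k\beta+1)}$.

A Cobb–Douglas frontier $\prod_lx_l^{\alpha_l}$ with $\alpha_l>0$ and $\sum_l\alpha_l<1$ satisfies (A2) with $M=0$ for every $k$. If (A1) holds with $\gamma=1$, any order $k>d$ gives a rate faster than $n^{-1/2}$.

## 5 Conclusion

One-sided constraints on higher derivatives can replace knot selection. For smooth, strictly increasing and strictly curved frontiers, they give an exactly monotone and concave envelope with the minimax pointwise rate, whatever the sharpness and the number of inputs.

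The order $k$ is still chosen by the user. Theorems 2 and 3 concern interior points at which the constraints are strict. We have not proved an oracle inequality adapted to $\gamma\ne1$ or a limit law for several inputs, and we have not studied numerical performance.

## Appendix

We write $u=\hat\varphi_n-\varphi$. The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Two lemmas

**Lemma 1.** *Let $f$ be continuous on a compact interval $I$ of length $h$. Suppose that $f^{(k)}\ge-\omega$ or $-f^{(k)}\ge-\omega$ in the interior $I^\circ$, where ω is a nonnegative measure. Put $b=h^{k-1}\omega(I^\circ)$. The following hold on the middle half of $I$, with $C$ depending only on $k$.*

*(a) $h^j|f^{(j)}|\le C(h^{-1}\int_I|f|+b)$ for $0\le j<k$.*

*(b) If every subinterval of length $h/(8k)$ contains a point where $|f|\le\eta$, then $|f|\le C(\eta+b)$.*

*Proof.* Rescale to $I=[0,1]$. The function $\int(x-t)_+^{k-1}\omega(dt)/(k-1)!$ and its first $k-1$ derivatives are bounded by $b$. Adding it to $\pm f$ reduces both claims to the case $f^{(k)}\ge0$, $b=0$.

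(a) Testing against a smooth bump gives $f^{(k)}([1/8,7/8])\le C\int|f|$. On $[1/8,7/8]$, the Taylor polynomial of degree $k-1$ at any point of the middle half is therefore within $C\int|f|$ of $f$. Its $L_1$ norm there is at most $C\int|f|$, and hence so are its coefficients.

(b) In each outer quarter choose $k$ points, at least $1/(8k)$ apart, where $|f|\le\eta$. The polynomial $P$ interpolating $f$ at any $k$ of these points $z_i$ is bounded by $C\eta$. Divided differences of order $k$ are nonnegative, so $f(x)-P(x)$ has weakly the sign of $\prod(x-z_i)$. Taking all $k$ points on the left bounds $f$ from below. Taking exactly one on the right bounds it from above. ∎

**Lemma 2.** *Assume (A1), and let $1/\kappa\ge3$ be an integer. With probability at least $1-\kappa^{-d}\exp(-c_0B^\gamma n\kappa^{d+\gamma})$, every nonnegative nondecreasing $s$ above the data satisfies $\int(\varphi-s)_+\le(2d+1)\kappa B$.*

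*Proof.* With that probability, each grid cube of side κ contains an observation with $e_i<\kappa B$. Then $s(x)\ge\varphi(x-2\kappa\mathbf 1)-\kappa B$ whenever all coordinates of $x$ exceed $2\kappa$. Hence
$$\int(\varphi-s)_+\le\kappa B+\int_\Omega\varphi-\int_{(0,1-2\kappa)^d}\varphi\le(2d+1)\kappa B.\qquad∎$$

### A.2 Proof of Proposition 1

Large constants are strictly feasible. A nonnegative concave function satisfies $\sup s\le(d+1)\int s$. A minimizing sequence is therefore bounded and has a locally uniformly convergent subsequence. The constraints and the integral pass to the limit.

Let $d=1$ and $M=0$. By Slater's condition there is no duality gap, and optimal multipliers $\lambda_i\ge0$ exist. The dual objective is finite exactly when
$$\mathcal L(s)=\int s-\sum_i\lambda_is(X_i)$$
is nonnegative on $\mathcal K$, and it then equals $\sum_i\lambda_iY_i$. Applying $\mathcal L$ to the terms of (3) gives the stated dual constraints.

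Moreover $\mathcal L(\hat\varphi_n)=0$, so the measure $D\hat\varphi_n$ is carried by the zeros of $H_0$. There are finitely many, because each polynomial piece of $H_0$ has exact degree $k$. ∎

### A.3 Proof of Proposition 2

Apply Lemma 2 with $1/\kappa=\lceil\log^2n\rceil$. With probability one, for all large $n$,
$$V_n(M_0)\le\int\varphi\le V_n^{\rm DEA}+1/\log n.$$
Suppose that some integer $M<M_0$ passes the test in (5) infinitely often. Since $V_n^{\rm DEA}\le\int\varphi$, the corresponding minimizers satisfy $\int(s_n-\varphi)\le1/\log n$. Lemma 2 gives $\int(\varphi-s_n)_+\to0$, so $s_n\to\varphi$ in $L_1$. Then $\varphi\in\mathcal F_{k,M}$, contrary to the definition of $M_0$. ∎

### A.4 Proof of Theorem 1

All constants in this proof depend only on $k$.

**Step 1: the only probabilistic input.** Consider the sets $\{(x,y):x\in I,\ y>g(x)\}$, where $I$ is an interval and $g$ lies in the span of φ and the polynomials of degree less than $k$. Their Vapnik–Chervonenkis dimension is bounded in terms of $k$. By the ε-net theorem (Blumer *et al.* (1989)), with probability at least $1-n^{-2}$, each such set of probability at least $Cn^{-1}\log n$ contains an observation. We work on this event.

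If $g\ge\hat\varphi_n$ on $I$, the set contains no observation and $g\ge0$ on $I$. Hence (A1) gives
$$\int_I(\varphi-g)_+\le C\varepsilon_n.\tag{A.1}$$
In particular, $\int_Iu_-\le C\varepsilon_n$ on every knot interval.

Call $X_i$, $0\le i\le n$, a *contact* if $\hat\varphi_n(X_i)=Y_i$. At contacts, $u\le0$. Call a continuous function $g$ on $[0,1]$ *admissible* if:

- $Dg$ is a nonnegative measure plus point masses of either sign at the knots;
- $g$ equals $0$ or $-u$ near 1;
- $g\ge0$ at all contacts.

By (3), $\hat\varphi_n+\theta g$ is then feasible for small $\theta>0$. Thus $\int g\ge0$ for every admissible $g$.

**Step 2: switching on a polynomial.** Let $\xi_1<\dots<\xi_k$ be consecutive knots and $J=[\xi_1,\xi_k]$. Extend them to a doubly infinite sequence with spacing $|J|$ outside $J$. Let $N_r$ be the normalized B-spline supported on $[\xi_r,\xi_{r+k}]$. For a polynomial $P=\sum_rc_rN_r$ of degree less than $k$, put
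$$T_JP=\sum_{r\ge1}c_rN_r,\qquad S_J=T_J1.$$
Then $T_JP$ vanishes left of $J$, equals $P$ right of $J$, and has knots only at $\xi_1,\dots,\xi_k$. Marsden's identity gives $|c_r|\le C\sup_J|P|$ for the B-splines meeting $J$. Therefore, on $J$,
$$|T_JP|\le CS_J\sup_J|P|,\qquad|P-T_JP|\le C(1-S_J)\sup_J|P|.\tag{A.2}$$

The derivative $S_J'$ is the B-spline density with knots $\xi_1,\dots,\xi_k$. So $S_J$ is the distribution function of $\sum\theta_r\xi_r$, with θ uniform on the simplex (Curry and Schoenberg (1966)).

Let $m$ be the midpoint of the longest knot interval in $J$. It is at distance at least $|J|/(2k-2)$ from both ends of $J$. Considering the events that $\theta_1$ or $\theta_k$ exceeds $1-1/(2k-2)$ gives
$$c\le S_J(m)\le1-c.\tag{A.3}$$

**Step 3: cutting the error function.** If there are no knots, (a) follows from $\int u\le0$ and Step 1. Otherwise split $[0,1]$ at every $(2k-2)$th knot, starting with the first. This gives blocks $Q_0,\dots,Q_{L+1}$. Each has at most $2k-2$ knot intervals, with equality for $1\le i\le L$. Put $A_i=\int_{Q_i}|u|$.

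For $1\le i\le L$, write $Q_i=J\cup J'$, where each part has $k-1$ knot intervals and $|J|\ge|J'|$. Let $m_i$ be the point $m$ of Step 2 for $J$, and let $P$ be the Taylor polynomial of $u$ of degree $k-1$ at $m_i$. Inside the knot interval containing $m_i$ we have $Du=-\nu\le0$. This interval has length at least $|Q_i|/(2k-2)$, so Lemma 1(a) gives $\sup_J|P|\le CA_i/|Q_i|$. Define
$$v_i=(u-P)1_{(m_i,1]}+T_JP.$$
This function is continuous, vanishes left of $J$ and equals $u$ right of $J$. Apart from point masses at knots, $Dv_i=-1_{(m_i,1)}\nu$.

The difference $v_i-u1_{(m_i,1]}$ vanishes outside $J$. On $J$ it equals $T_JP$ up to $m_i$ and $T_JP-P$ afterwards. By (A.2), (A.3) and the monotonicity of $S_J$, it is bounded in absolute value by $CA_i|Q_i|^{-1}\min(S_J,1-S_J)$.

The difference $S_J-S_{J'}$ has constant sign. Hence $|S_J-S_{J'}|$ is a spline supported on $Q_i$, with knots among those of $\hat\varphi_n$. On $J$ it equals $S_J$ or $1-S_J$. A suitable multiple $F_i$ of it therefore satisfies
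$$|v_i-u1_{(m_i,1]}|\le F_i,\qquad\int F_i\le CA_i.\tag{A.4}$$
No bound on ratios of knot spacings has been used.

For $i\le0$ put $v_i=u$, $F_i=0$ and $m_i=0$, reading $(m_i,1]$ as $[0,1]$. For $i\ge L+1$ put $v_i=F_i=0$ and $m_i=1$. Set $A_i=0$ for $i\notin\{0,\dots,L+1\}$. Then (A.4) holds for all $i$.

**Step 4: proof of (a).** For $i<i'$ let $E=(m_i,1]\setminus(m_{i'},1]$ and
$$g=v_{i'}-v_i+F_i+F_{i'}.$$
By (A.4),
$$-u1_E\le g\le-u1_E+2F_i+2F_{i'}.$$
Away from the knots, $Dg=1_E\nu$. Thus $g$ is admissible, and
$$\int_Eu\le C(A_i+A_{i'}).$$

Fix a block $Q_p$ and put $\Sigma_j=\sum_{|i-p|\le j}A_i$. Take $i=p-j$ and $i'=p+j$. Since $|u|=u+2u_-$, Step 1 gives
$$\Sigma_{j-1}\le C(\Sigma_j-\Sigma_{j-1})+Cj\varepsilon_n,\qquad j\ge1.$$
Hence $\Sigma_{j-1}\le q\Sigma_j+j\varepsilon_n$ with $q=C/(C+1)<1$. The sequence $\Sigma_j$ is bounded, so iteration yields $A_p=\Sigma_0\le C\varepsilon_n$.

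**Step 5: proof of (b).** We claim that every closed interval $I\subset(0,1)$ contains a point where $|u|\le C\varepsilon_n/|I|$. Let $\eta=\min_I|u|$ and assume $\eta>0$.

If $u\le-\eta$ on $I$, apply (A.1) with $g=\varphi-\eta$.

If $u\ge\eta$ on $I$, then $I$ contains no contact. It therefore contains at most $k$ knots, since otherwise the negative of a B-spline supported in $I$ would be admissible. Part (a) gives $\eta|I|\le C(k+1)\varepsilon_n$. This proves the claim.

Since $Du\ge-\nu$, Lemma 1(b) on $[x-h,x+h]$ now gives
$$\sup_{|t-x|\le h/2}|u(t)|\le C\{h^{k-1}\nu((x-h,x+h))+\varepsilon_n/h\}.$$
Lemma 1(a) on $[x-h/2,x+h/2]$ gives the bounds for the derivatives. ∎

### A.5 Proof of Theorem 2

Let $\hat\varphi_n$ be feasible, with volume at most $V_n(M)+\zeta$, where $\zeta\le cr^{k+d}$. Translate coordinates so that $x^*=0$. Choose $\rho\le1$, independent of $x^*$, so that $\{|x|\le3\rho\}$ lies in a fixed compact subset of $O$. On this ball, the strict inequalities in (A2) have a margin $b>0$, and $D_l^ku\ge-C$. By continuity, the latter also holds on every line parallel to the $l$th axis.

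We shall choose small constants $\delta\le1/8$, then η, then $r_1\le\delta\rho/2$. Let $r\le r_1$.

**Step 1: two events.** Let $E_1$ be the event that $|u|\le r_1^k$ on $\{|x|\le2\rho\}$. Since $\int u\le\zeta$, Lemma 2 gives $\int|u|\le\zeta+C\kappa$. Both $\hat\varphi_n$ and φ are bounded and concave, so $u$ has a fixed Lipschitz constant on this ball. Taking κ and the constant $c$ of the theorem small enough gives $\mathbb P(E_1^c)\le Ce^{-cn}$.

Let $E_2$ be the event that, for every $|x|\le2\rho$, some observation satisfies
$$|X_i-x|\le\eta(r+\delta|x|),\qquad e_i\le\eta(r+\delta|x|)^k.\tag{A.5}$$
For $p\ge0$, cover the part of the ball where $2^pr\le r+\delta|x|<2^{p+1}r$ by at most $C(\delta\eta)^{-d}$ cubes of diameter $\eta2^pr$. By (A1), a given cube contains no observation with $e_i<\eta(2^pr)^k$ with probability at most $\exp\{-cn(2^pr)^{k\gamma+d}\}$. We may assume $nr^{k\gamma+d}\ge1$. Summing over $p$ gives $\mathbb P(E_2^c)\le C\exp(-cnr^{k\gamma+d})$.

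We show that on $E_1\cap E_2$,
$$|u(x)|\le(r+\delta|x|)^k,\qquad|x|\le2\rho.\tag{A.6}$$
Together with Lemma 1(a), this proves (6). In Steps 2 to 4, the constants do not depend on δ, η or $r_1$.

**Step 2: the worst point.** Suppose that (A.6) fails. Let $z$ maximize $|u(x)|^{1/k}-\delta|x|$ over the ball, and put
$$\sigma=|u(z)|^{1/k},\qquad R(x)=\sigma+\delta|x-z|.$$
Then $r+\delta|z|<\sigma\le r_1$, so $|z|\le\rho/2$. On the ball, $|u|\le R^k$ and $R(x)\ge r+\delta|x|$.

Let $\Delta=\{|x-z|\le\rho\}$. On Δ we have $R\le2\delta\rho\le\rho/4$. For $x\in\Delta$, we thus have $|u|\le(2R(x))^k$ within distance $2R(x)$ of $x$. Lemma 1(a), applied along coordinate lines, gives
$$|\partial_l^ju(x')|\le CR(x)^{k-j},\qquad x\in\Delta,\quad|x'-x|\le R(x),\quad j<k.\tag{A.7}$$
Since $u(X_i)\ge-e_i$, (A.5) and (A.7) imply
$$u\ge-C\eta R^k\quad\text{on }\Delta.\tag{A.8}$$
For small η this forces $u(z)=+\sigma^k$. By (A.7), $u\ge\sigma^k/2$ on a ball of radius $c\sigma$ about $z$.

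**Step 3: a competitor.** Fix a smooth function ψ that is positive away from 0, equals $|x|^2$ for $|x|\le\rho/2$, and is constant for $|x|\ge3\rho/4$. With $q=2k+d+1$, let
$$w(x)=\{1+\delta^2\sigma^{-2}\psi(x-z)\}^{-q/2}.$$
On Δ, the function $(\sigma/\delta)^2+\psi(x-z)$ is comparable to $(R/\delta)^2$. Its derivatives of order $j$ are at most $C(R/\delta)^{2-j}$. Therefore
$$c(\sigma/R)^q\le w\le C(\sigma/R)^q,\qquad|\partial^\alpha w|\le C(\delta/R)^{|\alpha|}w\quad(|\alpha|\le k)\tag{A.9}$$
on Δ. Outside Δ, $w$ is a constant not exceeding $C(\sigma/\delta)^q$.

The function
$$\tilde\varphi=(1-w)\hat\varphi_n+w\varphi=\hat\varphi_n-wu$$
is nonnegative and lies above the data. We check that it belongs to $\mathcal F_{k,M}$. Let $\mathcal D$ be one of the operators $\partial_l$, $D_l^j$ with $3\le j\le k$, or minus the second derivative in a unit direction. Leibniz's rule gives
$$\mathcal D\tilde\varphi=(1-w)\mathcal D\hat\varphi_n+w\mathcal D\varphi+\mathcal R,$$
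where every term of $\mathcal R$ contains a derivative of $w$. Thus $\mathcal R=0$ for $|x-z|>3\rho/4$, and $|\mathcal R|\le C\delta w$ on Δ by (A.7) and (A.9).

Choose δ with $C\delta\le b$. The margin in $w\mathcal D\varphi$ then absorbs $\mathcal R$, so $\tilde\varphi$ is feasible. Consequently
$$\int wu\le\zeta.\tag{A.10}$$

**Step 4: the contradiction.** Use the lower bound on $u$ near $z$, (A.8) on the rest of Δ, and $u\ge-B$ outside Δ. With (A.9), this gives
$$\int wu\ge c_1\sigma^{k+d}-C\eta\delta^{-d}\sigma^{k+d}-C(\sigma/\delta)^q$$
for some $c_1>0$. Choose η and then $r_1$ so that the right side is at least $c_1\sigma^{k+d}/2$. Since $\sigma>r$, this contradicts (A.10) if the constant $c$ of the theorem is less than $c_1/2$. So (A.6) holds.

The first relation in (7) is immediate from (6). For the second, take $r^{k\gamma+d}=Cn^{-1}\log n$ with $C$ large, cover $K$ by $O(r^{-d})$ balls, and apply the Borel–Cantelli lemma. ∎

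### A.6 Proof of Theorem 3

We use the standard zero bound for splines (Schumaker (2007), Theorem 4.53). A spline of degree at most $k-1$ with $m$ simple knots, vanishing on no subinterval, has at most $m+k-1$ zeros counted with multiplicity. We also use the identity
$$d[f,g]=fg^{(k)}+g\,Df,\qquad[f,g]:=\sum_{j=0}^{k-1}(-1)^jf^{(j)}g^{(k-1-j)},\tag{A.11}$$
which is valid when $f^{(k)}$ and $g^{(k)}$ are locally finite measures.

Under conditions 1–3, λ has locally finite support. Hence $H$ is $C^{k-2}$ and piecewise polynomial of exact degree $k$, so its zero set is locally finite. Then ν has locally finite support, and $U$ has the same form as $H$. Every zero of $H$ is at least double, since $H\ge0$ and $k\ge3$.

**Step 1: a finite-sample certificate.** Fix a compact interval $W\subset O$ with $x^*$ in its interior. By Theorem 2, with probability tending to one, all constraints on $\hat\varphi_n$ of order less than $k$ hold with a positive margin on $W$.

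Put $\hat\nu=M+D\hat\varphi_n$. On a subinterval of $W$ where $\hat\nu$ vanishes, $Du\le-c$. Since $u\to0$ uniformly on $W$, we may therefore also assume that the support of $\hat\nu$ contains distinct points $\tau_1,\dots,\tau_k\in W^\circ$.

Slater's condition gives multipliers $\lambda_i\ge0$, vanishing except at contacts, such that $\hat\varphi_n$ minimizes $\mathcal L(s)=\int s-\sum\lambda_is(X_i)$ over $\mathcal F_{k,M}$. Define $H_0$ by the expression in (4).

Let ω be a finite signed measure on $W$ that annihilates polynomials of degree less than $k$ and satisfies $\omega\ge-C\hat\nu$. The function
$$g(x)=-\int\frac{(t-x)_+^{k-1}}{(k-1)!}\,\omega(dt)$$
is supported in $W$, and $\hat\varphi_n+\theta g\in\mathcal F_{k,M}$ for small $\theta>0$. Thus $\int H_0\,d\omega=\mathcal L(g)\ge0$.

Let $\ell_i$ be the Lagrange polynomials at the points $\tau_i$. For $t\in W^\circ$, average the measure $\delta_t-\sum_i\ell_i(t)\delta_{\tau_i}$ by drawing each $\tau_i$ independently from $\hat\nu$ conditioned on a small neighborhood of it. The average is a measure ω as above. Shrinking the neighborhoods gives
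$$H(t):=H_0(t)-\sum_i\ell_i(t)H_0(\tau_i)\ge0.$$
If $t$ is in the support of $\hat\nu$, we can average over $t$ too and reverse the sign. Hence $H(t)=0$ there.

Now put
$$U_n(t)=\frac{u(x^*+h_nt)}{ah_n^k},\qquad H_n(t)=\frac{H(x^*+h_nt)}{h_n^k},\qquad\Pi_n=\Big\{\Big(\frac{X_i-x^*}{h_n},\frac{e_i}{ah_n^k}\Big)\Big\}.$$
These satisfy conditions 1–3 on intervals increasing to $\mathbb R$, except that the constant 1 in $1+DU$ is replaced by a function tending to 1 locally uniformly. By (A3), $\Pi_n$ converges in law to Π.

**Step 2: compactness and existence.** There is $c_*>0$ with the following property. If $|U|\le c_*\ell^k$ on an interval of length ℓ, then each subinterval of length $\ell/(8k)$ meets the support of ν. Otherwise $DU\le-1/2$ on that subinterval, and a $k$th difference of $U$ is too large.

Each such subinterval thus contains a zero of $H$. Both parts of Lemma 1 give
$$|U^{(j)}|+|H^{(j)}|\le C\ell^{k-j},\qquad j<k,\tag{A.12}$$
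on the middle quarter of the interval.

Conditions 1–3 are preserved under vague convergence of configurations together with locally uniform convergence of $(U,H)$. Indeed, ν and λ then converge vaguely, so $H\nu=0$ passes to the limit. Each support point of the limiting λ is a limit of abscissas of contact points, and is therefore one itself.

By (6), for every positive integer $L$,
$$\limsup_n\mathbb P\Big(\sup_{|t|\le L}|U_n|>L\Big)\le CL\exp(-cL^\gamma).$$
With (A.12), this shows that $(U_n,H_n)$ is tight in $C^{k-2}$ on compact intervals. By Skorokhod's representation, every subsequential limit $(\Pi,U,H)$ satisfies conditions 1–3. The displayed bound is summable, so $U(t)=O(|t|)$ almost surely as $|t|\to\infty$. Thus $U$ is an envelope of Π. Convergence in law will follow from uniqueness.

**Step 3: a bound for all envelopes.** Suppose that a configuration satisfies (A.5) for some $r$ and all $x\in\mathbb R$, with its points in place of $(X_i,e_i)$. We claim that, for δ and η small enough, each of its envelopes satisfies
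$$|U(x)|\le(r+\delta|x|)^k,\qquad x\in\mathbb R.\tag{A.13}$$

Repeat Steps 2 to 4 of Section A.5 with $\Delta=\mathbb R$ and $\psi(x)=x^2$. The point $z$ exists because $U=o(|t|^k)$, and there is now no contribution from outside Δ. Only the inequality $\int wU\le0$ needs a new proof.

By (A.7) and (A.9),
$$D(wU)\le w(\nu-1)+C\delta w\le w\nu.$$
By (A.12), $U$, $H$ and their first $k-1$ derivatives are $O(|t|^k)$. Since $q>2k$, the bracket $[wU,H]$ vanishes at infinity. Also $U\le0$ on the support of λ. Hence (A.11) gives
$$\int wU\,dt\le\int wU\,d\lambda+\int Hw\,d\nu\le0.$$
This proves (A.13). We fix δ and η so that, in addition, $\delta^k<c_*$.

Call a configuration *regular* if all its points have $e>0$, and if there are sequences of shifts tending to $+\infty$ and to $-\infty$ along which it satisfies (A.5) on $\mathbb R$ and stays in a fixed vaguely compact set. Here $r$ and the compact set are fixed large enough that these last two requirements hold for Π with positive probability. This is possible by the estimate for $E_2$. By ergodicity, Π is almost surely regular.

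For Steps 4 and 5 we need only that the shifts satisfy (A.5) and have vaguely convergent subsequences. This remains true after adding one point.

**Step 4: one certificate serves all envelopes.** Let $U_1,U_2$ be envelopes of a regular configuration, with certificates $H_1,H_2$. Put $v=U_1-U_2$, $G=H_1-H_2$ and $\Phi=-[v,G]$. We have $v\le0$ on the support of $\lambda_1$ and $v\ge0$ on that of $\lambda_2$. So (A.11) gives
$$d\Phi=|v|(\lambda_1+\lambda_2)+H_2\nu_1+H_1\nu_2\ge0.\tag{A.14}$$

Shift everything along the sequence tending to $+\infty$. By (A.13) and (A.12), a subsequence of both pairs converges in $C^{k-2}$ on compact intervals. The derivatives of order $k-1$ converge almost everywhere, because they are monotone after addition of a linear function. The limiting pairs satisfy conditions 1–3 for a common configuration, and their function Φ is the finite constant $\Phi(+\infty)$. For these pairs the right side of (A.14) vanishes.

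For the limiting pairs, let $T$ be the support of $\nu_1+\nu_2$ and Ξ that of $\lambda_1+\lambda_2$. Then $v$ is a spline of degree at most $k-1$ with knots in $T$, and it vanishes on Ξ. Likewise $G$ is such a spline with knots in Ξ, and it has double zeros on $T$.

Suppose that $\Phi(+\infty)\ne0$. Then neither spline vanishes on an interval. Counting zeros in any bounded open interval gives
$$\#\Xi\le\#T+k-1,\qquad2\,\#T\le\#\Xi+k-1.$$
Thus $\#T\le2k-2$. But $T$ is infinite, by (A.13), the choice $\delta^k<c_*$ and Step 2. So $\Phi(+\infty)=0$, and in the same way $\Phi(-\infty)=0$.

It follows that (A.14) vanishes for the original pairs. That is, $U_2=U_1$ on the support of $\lambda_1$, and $H_1=0$ on the support of $\nu_2$. Hence $H_1$ is a certificate for $U_2$.

**Step 5: the envelopes form a finite-dimensional set.** Fix one certificate $H$. Now let $T$ be its zero set and Ξ the support of λ. By Step 2, $T$ is unbounded in both directions.

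Take $\alpha<\beta$ in $T$, with $m$ points of $T$ and $p$ points of Ξ strictly between them. The function $H$ has $m+2$ double zeros in $[\alpha,\beta]$. By Rolle's theorem, $H^{(k-2)}$ has at least $2m+6-k$ zeros there. It consists of $p+1$ quadratic pieces, so
$$p\ge m+2-k/2.\tag{A.15}$$
In particular, Ξ is also unbounded in both directions.

Let $\mathcal N$ be the space of splines of degree at most $k-1$, with simple knots in $T$, that vanish on Ξ. We claim that if $v\in\mathcal N$ vanishes on two intervals, it vanishes between them.

Otherwise there is an interval $[\alpha,\beta]$ as above such that $v$ vanishes just outside it, but on none of its subintervals. Both endpoints are zeros of multiplicity at least $k-1$. The zero bound gives $2(k-1)+p\le m+k-1$, which contradicts (A.15).

Vanishing on two given polynomial pieces imposes at most $2k$ linear conditions, and these pieces can be taken arbitrarily far out on the two sides. Hence $\dim\mathcal N\le2k$.

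By Step 4, the set $\mathcal S(\Pi)$ of envelopes is convex and lies in a translate of $\mathcal N$. It is closed in its affine hull and bounded by (A.13), so it is compact. By (A.12), the set of pairs $(U,H)$ is compact too. A Borel set with compact sections defines a Borel map into the space of compact sets (Kechris (1995), Theorem 28.8). The quantities used below are therefore measurable.

**Step 6: uniqueness.** If $\mathcal S(\Pi)$ has positive dimension, draw the ray from its centroid through a uniformly distributed point of it. For $z=(t,e)\in\Pi$, let $\pi(z,\Pi)$ be the probability that $z$ is the only point of Π whose constraint $U(t)\ge-e$ is active where the ray leaves $\mathcal S(\Pi)$ but inactive at the centroid. If $\mathcal S(\Pi)$ is a single point, put $\pi=0$.

Clearly $\sum_{z\in\Pi}\pi(z,\Pi)\le1$. The Mecke formula (Last and Penrose (2017), Theorem 4.1) gives
$$\iint\mathbb E\,\pi\big((t,e),\Pi\cup\{(t,e)\}\big)\,\gamma e^{\gamma-1}\,dt\,de=\mathbb E\sum_{z\in\Pi}\pi(z,\Pi)\le1.$$
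The integrand does not depend on $t$, so the integral is zero.

Suppose now that a regular Π has two distinct envelopes $U_1,U_2$. The open set $\{U_1<0\}$ contains Ξ. By Step 5, the envelopes cannot agree on all of this set. Hence a set of points $z=(t,e)$ of positive measure satisfies
$$\min_{U\in\mathcal S(\Pi)}U(t)<-e<\max_{U\in\mathcal S(\Pi)}U(t),\qquad e>0.$$
For such $z$,
$$\mathcal S(\Pi\cup\{z\})=\{U\in\mathcal S(\Pi):U(t)\ge-e\}.$$
Indeed, the right side is nonempty, and its members keep the certificate $H$. Step 4, applied to $\Pi\cup\{z\}$, gives the reverse inclusion.

The hyperplane $\{U(t)=-e\}$ meets the relative interior of $\mathcal S(\Pi)$ and misses the centroid of the new set. With positive probability, the random ray therefore leaves the new set through this hyperplane, at a relative interior point of $\mathcal S(\Pi)$. Any old constraint active at such a point is active on all of $\mathcal S(\Pi)$, including the new centroid. Thus $\pi(z,\Pi\cup\{z\})>0$.

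Since the Mecke integral is zero, two distinct envelopes exist only with probability zero. This proves uniqueness, and Step 2 gives the stated convergence.

Uniqueness and the shift invariance of Π make $\mathbb U$ stationary. Its paths are piecewise polynomial of exact degree $k$, so for every real $y$,
$$\mathbb P(\mathbb U(0)=y)=\mathbb E\,\big|\{t\in[0,1]:\mathbb U(t)=y\}\big|=0.\qquad∎$$
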